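\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\F}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\qd}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{FLUCTUATIONS OF THE NULLITY OF WEIGHTED MULTIPARTITE RANDOM SPARSE GRAPHS OVER AN ARBITRARY FIELD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit law of the dimension of the kernel of the weighted adjacency matrix of a sparse block model. The $N$ vertices form a fixed number of components of sizes $\alpha_iN+o(\sqrt N)$. Edges appear independently with probabilities $p_{ij}/N$ and carry i.i.d.\ nonzero weights from an arbitrary field. After an explicit centering and division by $\sqrt N$, the nullity converges, with all moments, to the maximum of finitely many jointly Gaussian variables. These are indexed by the maximizers of a finite-dimensional variational problem, and their covariance is given in closed form. The limit depends neither on the field nor on the weights, and critical values of the parameters are included. The same law governs the matching number. Special cases are a central limit theorem for the rank of the Erd\H{o}s--R\'enyi graph over every field, and a non-Gaussian limit for square matrices with independent entries and mean row degree above $e$.
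\end{abstract}

\section{Introduction}

The spectrum of a random graph of bounded mean degree differs in many ways from that of a Wigner matrix. For weighted Erd\H{o}s--R\'enyi graphs the eigenvalue counting measure has a non-random limit \cite{KSV}, and in the unweighted case smooth linear statistics obey a central limit theorem \cite{ST}. Vengerovsky \cite{V} proved the convergence of the measure for multipartite graphs and showed that the correlators of its moments are $O(1/N)$. The most visible feature of all these spectra is an eigenvalue zero with multiplicity of order $N$. The moments do not control its fluctuations.

For the Erd\H{o}s--R\'enyi graph $G(N,p/N)$ the leading order of this multiplicity was predicted in \cite{BG} and established in \cite{BLS1}. It is given by the Karp--Sipser formula for the matching number \cite{KS}, which is singular at $p=e$. Laws of large numbers for the rank over an arbitrary field were proved in \cite{CEGHR} for non-symmetric matrices and in \cite{HMZ1,HMZ2} for symmetric ones. The normalized matching number of a block model converges by \cite{BLS2}. Its limit was computed for several families of parameters in \cite{BCSS,ASY}.

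Fluctuations have been studied for $G(N,p/N)$. The matching number is asymptotically Gaussian: this is due to Pittel \cite{Pi} for $p<1$, to Krea\v{c}i\'c \cite{Kr} for $p>e$, and to Glasgow, Kwan, Sah and Sawhney \cite{GKSS2} for all $p$. The last authors proved the same for the real rank with unit weights \cite{GKSS1,GKSS2}. Their variance is expressed through a system of differential equations, and for $p\le e$ their method does not locate the mean to within $o(\sqrt N)$. In \cite{GKSS1} they mention other weights and other fields as open directions, and they expect that no central limit theorem holds for the bipartite graph. Two competing phases in the bipartite case over $\F_2$ were found in \cite{CCKLR}.

In this paper we determine the limit law for every sparse block model with finitely many components, for all i.i.d.\ nonzero weights and over every field. Each phase of the model contributes a Gaussian variable, and the nullity follows the largest of them. To our knowledge the result is new already for $G(N,p/N)$ over $\F_2$.

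The proof uses several known ideas. Lemma \ref{pin} is a quantitative form of the pinning lemma of \cite{CEGHR,HMZ1}, and the set $S$ below corresponds to the frailly frozen variables of \cite{HMZ1}. Differentiation in $N$ is the scheme of \cite{ASS}. The lower bound in Lemma \ref{mean} is an interpolation in the manner of \cite{Gu}. The contact point argument in Lemma \ref{maxp} resembles the convex selection principle of \cite{CMX}. The precision $o(\sqrt N)$ comes from the deterministic inequality of Lemma \ref{euler}, which has an infinite-volume relative in Salez's formula for spectral atoms of trees \cite{Sa}.

\section{Main results}

Fix $\kappa\ge1$, numbers $\alpha_1,\dots,\alpha_\kappa>0$ with sum $1$, and a symmetric nonnegative $\kappa\times\kappa$ matrix $(p_{ij})$ without zero rows. Divide $N$ vertices into components, or types, of sizes
\begin{equation}\label{sizes}
N_i=\alpha_iN+b_i\sqrt N+o(\sqrt N),
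\end{equation}
where the $b_i$ are fixed and $\sum_i b_i=0$. In the random graph $G_N$, two distinct vertices of types $i$ and $j$ are joined with probability $p_{ij}/N$, independently of the other pairs.

Let $\F$ be a field. Every edge $uv$ receives a pair $(a_{uv},a_{vu})$ of nonzero elements of $\F$. These pairs are i.i.d., and their law is invariant under exchange of the two entries. For measurability, we assume that this law is discrete or that $\F$ is $\mathbb R$ or $\mathbb C$. Let $A^{(N)}$ be the $N\times N$ matrix with entries $a_{uv}$ on the edges and zero elsewhere.

The ensemble of \cite{V} is the case $\F=\mathbb R$, $a_{uv}=a_{vu}$ and $p_{ij}=p\,\Gamma_{ij}$ for a connected graph $\Gamma$. An atom of the weights at zero is absorbed in $p$. In that case $\dim\ker A^{(N)}$ is the multiplicity of the eigenvalue zero. We need no moment condition.

Functions of vectors, the minimum $\wedge$ and the maximum $\vee$ act coordinatewise. Put
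$$
\ip xy=\sum_i\alpha_ix_iy_i,\qquad (Wx)_i=\sum_jp_{ij}\alpha_jx_j,
$$
\begin{equation}\label{Phi}
\Phi(x,y)=\ip{x}{1-\log x}+\ip{y}{1-\log y}-\ip{x}{Wy},\qquad x,y\in[0,\infty)^\kappa .
\end{equation}
Let $\Phi_*$ be the maximum of $\Phi$ and let $\cM$ be the set of maximizers. We call its elements $m=(x^m,y^m)$ phases. For two phases $m=(x,y)$ and $m'=(x',y')$ put
\begin{multline}\label{Q}
Q_{mm'}=\ip{1}{x\wedge x'+x\wedge y'+y\wedge x'+y\wedge y'}\\
-\ip{x\wedge x'}{W(y\wedge y')}-\ip{x\wedge y'}{W(y\wedge x')}.
\end{multline}

\begin{theorem}\label{main}
The set $\cM$ is finite, and there is a centered Gaussian vector $(Z_m)_{m\in\cM}$ with
\begin{equation}\label{cov}
\E Z_mZ_{m'}=Q_{mm'}-\ip{x^m+y^m}{x^{m'}+y^{m'}}.
\end{equation}
Under condition (\ref{sizes}), for every field and every law of the weights as above,
\begin{equation}\label{limit}
\frac{\dim\ker A^{(N)}-N(\Phi_*-1)}{\sqrt N}\ \longrightarrow\
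\max_{m\in\cM}\Big\{Z_m+\sum_ib_i(x^m_i+y^m_i)\Big\}
\end{equation}
in distribution and with all moments.
\end{theorem}

\begin{theorem}\label{match}
Let $\nu(G_N)$ be the size of a maximum matching of $G_N$. Under the same assumptions, (\ref{limit}) holds with $N-2\nu(G_N)$ in place of $\dim\ker A^{(N)}$, and
$$
\E\,\big|\rank A^{(N)}-2\nu(G_N)\big|=o(\sqrt N).
$$
\end{theorem}

The phases $(x,y)$ and $(y,x)$ have the same variable $Z$. Hence the limit is Gaussian whenever the maximizer is unique up to this exchange, even if the Hessian of $\Phi$ is singular there.

In the two examples, $x_-$ is the smallest root of $x=\exp(-pe^{-px})$, $x_+=e^{-px_-}$, and
$$
\mu_p=x_-+x_++px_-x_+-1,\qquad
v_p=3x_-+x_+-(x_-+x_+)^2-px_-(x_-+x_+),
$$
$$
w_p=(x_+-x_-)(1-px_--x_++x_-).
$$
Both examples are verified in Section \ref{end}.

\medskip\noindent{\bf Example 1.} For $G(N,p/N)$ with any $p>0$, over any field,
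$(\dim\ker A^{(N)}-\mu_pN)/\sqrt N$ converges to a centered Gaussian variable of variance $v_p$.

\medskip\noindent{\bf Example 2.} Let $B^{(n)}$ be an $n\times n$ matrix over any field with independent entries. Each entry is nonzero with probability $p/n$, and the nonzero entries have a fixed law. Then
$$
\frac{\dim\ker B^{(n)}-\mu_pn}{\sqrt n}\ \longrightarrow\ \sqrt{v_p/2}\;\mathcal N_1+\sqrt{w_p/2}\;|\mathcal N_2| ,
$$
where $\mathcal N_1,\mathcal N_2$ are independent standard Gaussian variables. We have $w_p=0$ for $p\le e$ and $w_p>0$ for $p>e$. So the limit is Gaussian exactly when $p\le e$.

\section{Proof of Theorems 1 and 2}

We delete about $T\sqrt N$ random rows and columns. For large $T$, suitable proportions of deletions select any prescribed phase, and in a single phase we prove a central limit theorem. A maximum principle then brings us back to $T=0$. The letter $c$ denotes constants that do not depend on $N$ or on the deletion parameters.

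\subsection{The variational problem}

For $\delta=(h,k)\in[0,\infty)^{2\kappa}$ let $\Phi_*(\delta)$ be the maximum of $\Phi(x,y)-\ip hx-\ip ky$. This function of $(x,y)$ tends to $-\infty$ at infinity and has infinite inward derivative on the boundary. So its maximizers are critical points:
\begin{equation}\label{KS}
x=e^{-h-Wy},\qquad y=e^{-k-Wx}.
\end{equation}
All solutions of (\ref{KS}) lie in $(0,1)^{2\kappa}$. The value of the function at a solution is
$$
B(x,y)=\ip{1}{x+y}+\ip{x}{Wy}.
$$
Thus $\Phi_*(\delta)$ is the maximum of $B$ over the solutions of (\ref{KS}).

\begin{lemma}\label{var}
(i) The set $\cM$ is finite.

(ii) Let $(x,y),(x',y')\in\cM$. Suppose that $\underline x\le x\wedge x'$, $\underline y\le y\wedge y'$ and
$$
\underline x=e^{-W(y+y'-\underline y)},\qquad \underline y=e^{-W(x+x'-\underline x)}.
$$
Then $\underline x=x\wedge x'$ and $\underline y=y\wedge y'$.
\end{lemma}

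\pf (i) Join the variables $x_i$ and $y_j$ when $p_{ij}>0$. The function $\Phi$ is a sum over the connected components of this graph, so it is enough to treat one component. In the coordinates $z=(x,-y)$ its Hessian is irreducible and has nonnegative off-diagonal entries. At a maximizer it is negative semidefinite. By the Perron--Frobenius theorem, its kernel there is trivial or is spanned by a strictly positive vector.

Consider a non-isolated maximizer. By the analytic implicit function theorem, all nearby critical points lie on an analytic curve tangent to that positive vector. The restriction of $\Phi$ to the curve is analytic and has a non-isolated maximum, so it is constant. Hence the curve consists of non-isolated maximizers. It follows that $\sum_j z_j$ has no maximum on the compact set of non-isolated maximizers. This set is therefore empty, and the compact set $\cM$ is finite.

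(ii) By the rearrangement inequality,
$$
\Phi(x\wedge x',y\vee y')+\Phi(x\vee x',y\wedge y')\ge\Phi(x,y)+\Phi(x',y').
$$
So both points on the left are maximizers and solve (\ref{KS}) with $\delta=0$. Denote the first one by $(x'',y'')$, and put $s=x\wedge x'-\underline x$ and $t=y\wedge y'-\underline y$. Then
$$
s=x''(1-e^{-Wt}),\qquad t=(y\wedge y')(1-e^{-Ws})\le y''(1-e^{-Ws}).
$$
Unless $s=t=0$, this gives $\ip{s}{s/x''}+\ip{t}{t/y''}<2\ip{s}{Wt}$. The second derivative of $\Phi$ at $(x'',y'')$ in the direction $(s,-t)$ would then be positive, which is impossible. \qd

\subsection{Adding a vertex}

This subsection and the next are deterministic. A configuration $G$ is a finite weighted graph together with two sets of vertices $R$ and $C$, the retained rows and columns. Let $M$ be the $R\times C$ submatrix of the weighted adjacency matrix, and put
$$
F=|R|+|C|-\rank M .
$$
Let $X\subset C$ be the union of the supports of the right kernel vectors of $M$, and define $Y\subset R$ in the same way from the left kernel. Deleting column $u$ lowers $F$ by $\ind{u\in X}$. It can only shrink $X$ and enlarge $Y$. The transposed statements hold for rows.

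If $u\in C\setminus X$ and $w\in R\setminus Y$, the equation $Mz=e_w$ is solvable, and $g_{uw}=z_u$ is the same for all solutions. For other pairs put $g_{uw}=0$. For $u\in C\setminus X$ and $w\in R\setminus Y$ we have
\begin{equation}\label{link}
\begin{split}
g_{uw}\ne0&\iff\text{deleting column $u$ puts $w$ into $Y$}\\
&\iff\text{deleting both column $u$ and row $w$ lowers $F$}\\
&\iff\text{deleting row $w$ puts $u$ into $X$}.
\end{split}
\end{equation}
Let $S=\{u:g_{uu}\neq0\}$. The \emph{state} of a vertex $u$ is the triple $(\xi_u,\eta_u,\sigma_u)$ of the indicators of $u\in X$, $u\in Y$ and $u\in S$.

For any function $\Xi$ of configurations write $\Delta_v\Xi=\Xi(G)-\Xi(G-v)$ and $\Delta_e\Xi=\Xi(G)-\Xi(G-e)$, where $v$ is a vertex and $e$ is an edge. By (\ref{link}),
\begin{equation}\label{dv}
\Delta_vF=\xi_v+\eta_v+\sigma_v\in\{0,1,2\}.
\end{equation}

\begin{definition}
A set of vertices $U$ is free if the right kernel projects onto $\F^{U\cap X}$, the left kernel projects onto $\F^{U\cap Y}$, and $g_{uw}=0$ for all distinct $u,w\in U$. A vertex $v$ is good if its neighbourhood is free in $G-v$, and bad otherwise. We put $\beta=\sum_{v\ \mathrm{bad}}(1+\deg v)$.
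\end{definition}

Subsets of free sets are free. By (\ref{link}), freeness is invariant under transposition.

\begin{lemma}\label{add}
Let $U$ be free in $G-v$ and contain all neighbours of $v$. Let $j,l,s$ be the numbers of neighbours of $v$ in the sets $X,Y,S$ of $G-v$. For a neighbour $u$ put $\gamma_u=a_{vu}g_{uu}a_{uv}$, with $g$ computed in $G-v$, and let $\gamma=\sum_u\gamma_u$. Then:

(i) $\sigma_v=\ind{v\in R\cap C,\ j=l=0,\ \gamma\ne0}$, and
$$
\xi_v+\sigma_v=\ind{v\in C,\ l=0},\qquad \eta_v+\sigma_v=\ind{v\in R,\ j=0}.
$$

(ii) The vertices of $U$ not adjacent to $v$ have the same state in $G$ and in $G-v$.

(iii) If $v\in R$, then $v$ has a neighbour in $X(G)$ exactly when $j\ge2$, or $\xi_v=1$ and $s\ge1$. The transposed statement also holds.

(iv) If $v\in S(G)$, its neighbours in $S(G)$ are the $u$ with $\gamma_u\notin\{0,\gamma\}$.
\end{lemma}

\pf Let $M,X,Y,g$ refer to $G-v$, and let $b$ be a vector supported on $U\cap R$. Since $U$ is free, $Mz=b$ is solvable exactly when $b$ vanishes on $Y$. In that case the values of the solutions on $U\cap C$ are as follows:
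\begin{equation}\label{sol}
z_u\ (u\in X)\ \text{are jointly arbitrary},\qquad z_u=g_{uu}b_u\quad(u\notin X).
\end{equation}

A right kernel vector of $G$ is a pair $(z,t)$, where $t$ is the coordinate at $v$, and $t=0$ if $v\notin C$. It satisfies $Mz=b$ with $b_u=-ta_{uv}$ on the neighbours of $v$. So $t=0$ unless $l=0$. If $v\in R$ there is one more equation, which by (\ref{sol}) reads
$$
\sum_{u\sim v,\ u\in X}a_{vu}z_u=t\gamma .
$$
Hence $\xi_v=\ind{v\in C,\ l=0}-\ind{v\in R\cap C,\ j=l=0,\ \gamma\neq0}$. By (\ref{link}), $\xi_v+\sigma_v$ is the value of $\xi_v$ after the deletion of row $v$. Together with transposition this gives (i).

The same description of the kernel gives (iii). It also shows that $\xi_u$ is unchanged for a vertex $u\in U$ not adjacent to $v$, and by transposition so is $\eta_u$. If such a $u$ lies in $(C\setminus X)\cap(R\setminus Y)$, then $Mz=e_u$ has a solution vanishing on $U\setminus\{u\}$. The pair $(z,0)$ solves the corresponding equation in $G$, so $g_{uu}$ is unchanged. This proves (ii).

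In (iv) we have $j=l=0$ and $\gamma\neq0$. By (iii), no neighbour lies in $X(G)\cup Y(G)$. For a neighbour $u\in R\cap C$, solve the equation with right-hand side $e_u$ in $G$ by means of (\ref{sol}). This gives $t=a_{vu}g_{uu}/\gamma$ and $z_u=g_{uu}(1-\gamma_u/\gamma)$. \qd

\subsection{Vertex and edge increments}

We call the weights \emph{generic} if all the $a_{uv}$, over ordered pairs, are algebraically independent real numbers. Independent Gaussian weights are generic almost surely. Let $I$ be the value of $F$ for generic weights.

Let $H$ be the bipartite graph on $R\sqcup C$ formed by the nonzero entries of $M$. The generic rank of $M$ is the matching number of $H$. By K\H{o}nig's theorem \cite{LP}, $I$ is the size of a maximum independent set of $H$. For all weights over all fields, $F\ge I$. Define
$$
\cE\Xi=\sum_v\Delta_v\Xi-\sum_e\Delta_e\Xi .
$$

\begin{lemma}\label{euler}
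For arbitrary nonzero weights, $\cE F\le I+2\beta$. For generic weights, $|\cE I-I|\le2\beta$.
\end{lemma}

\pf Write $\mathsf N(\cdot)$ for the set of neighbours. Put
$$
J_v=\xi_v+\eta_v+\ind{v\in R\setminus \mathsf N(X)}+\ind{v\in C\setminus \mathsf N(Y)},\qquad J=\sum_vJ_v .
$$
The number $J$ is the total size of two independent sets of $H$, so $J\le2I$. For generic weights, $X$ is the set of columns that lie in every maximum independent set. It is therefore the intersection of all maximizers of the supermodular function $U\mapsto|U|+|R\setminus \mathsf N(U)|$, $U\subset C$, and so it is a maximizer itself. The same holds for $Y$. Thus $J=2I$ in the generic case.

Put $\Lambda_v=2\Delta_vF-\sum_{e\ni v}\Delta_eF-J_v$, so that $\sum_v\Lambda_v=2\cE F-J$. Let $v$ be good. For $e\ni v$ we have $\Delta_eF=\Delta_vF(G)-\Delta_vF(G-e)$. By (\ref{dv}) and Lemma \ref{add}(i),
$$
\Delta_vF=\ind{v\in C,\ l=0}+\ind{v\in R,\ j=0}-\sigma_v .
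$$
We use this in $G$ and in each $G-e$, and we compute $J_v$ by Lemma \ref{add}(iii). The result is
\begin{equation}\label{Lam}
\Lambda_v=\sum_{e\ni v}\big(\sigma_v(G)-\sigma_v(G-e)\big)
+\ind{s\ge1}\big(\xi_v\ind{v\in R,\ j\le1}+\eta_v\ind{v\in C,\ l\le1}\big).
\end{equation}

We compare $\Lambda_v$ with the divergence of a flow. Draw an arrow from $u$ to $v$ on the edge $e=uv$ if, in $G-e$, we have $u\in S$ and $v\in X\cup Y$. Call the arrow double if moreover $v\in X\cap Y$ in $G-e$. Let $d_v$ be the number of arrows entering $v$ minus the number leaving it. Let $d_v'$ be the same count for double arrows. Then $\sum_vd_v=\sum_vd'_v=0$.

If $v$ is good, the state of a neighbour $u$ in $G-uv$ equals its state in $G-v$, by Lemma \ref{add}(ii). Let $r$ be the number of neighbours in the set $X\cup Y$ of $G-v$. Suppose first that $v\notin R\cap C$, or $s=0$, or $r\ge2$. Then no arrow leaves $v$, and $\Lambda_v=d'_v=0\le d_v$. In the remaining cases, (\ref{Lam}) and Lemma \ref{add}(i) give the following values.
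$$
\begin{array}{l|c|c|c}
\text{case}&\Lambda_v&d_v&d'_v\\ \hline
r=0,\ \gamma\ne0&\#\{u:\gamma_u=\gamma\}&\Lambda_v&\Lambda_v\\
r=0,\ \gamma=0\ (\text{so }s\ge2)&2-s&0&0\\
r=1,\ j=l=1&-\ind{\gamma\ne0}&\Lambda_v&\Lambda_v\\
r=1,\ j+l=1&1-\ind{\gamma\ne0}&s-\ind{\gamma\ne0}&0
\end{array}
$$
So $\Lambda_v\le d_v$ at every good vertex. For generic weights, $s\ge1$ implies $\gamma\ne0$, and hence $\Lambda_v=d_v'$ at every good vertex. At a bad vertex, both $|\Lambda_v-d_v|$ and $|\Lambda_v-d_v'|$ are at most $4(1+\deg v)$. It remains to sum over $v$. \qd

\subsection{The Poisson ensemble and the cavity equations}

Let $\bar p=\max p_{ij}$, and let $N\ge N_0=\max(1,2\bar p)$ be real. Until Section \ref{end}, the numbers $n_i$ of vertices of the different types are independent Poisson variables with means $\alpha_iN$. The edge probabilities are still $p_{ij}/N$. We write $\E_N$ for the expectation when $N$ has to be shown.

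Every vertex has two independent exponential clocks of rate one. Given $\delta=(h,k)\in[0,\infty)^{2\kappa}$, a vertex of type $i$ belongs to $C$ if its first clock exceeds $h_i$, and to $R$ if its second clock exceeds $k_i$. This defines $F(\delta)$ and $I(\delta)$. For a function $\psi$ on the vertices put
$$
[\psi]_i=\frac1{\alpha_iN}\sum_{v\text{ of type }i}\psi_v,\qquad \hat x=[\xi],\quad \hat y=[\eta],\quad \hat q=[\sigma].
$$
Differentiating the Poisson, Bernoulli and exponential laws in their parameters gives
\begin{equation}\label{der}
N\partial_N\E_N\Xi=\E_N\cE\Xi,\qquad
\partial_{h_i}\E F=-\alpha_iN\E\hat x_i,\qquad \partial_{k_i}\E F=-\alpha_iN\E\hat y_i .
\end{equation}
Here $\Xi$ is any function of the configuration that grows at most polynomially in the number of vertices. In particular, $\E F/N$ is Lipschitz in $\delta$, uniformly in $N$.

A \emph{box of side $\ell$} is a set $\delta^0+\{(h,k\mathbf 1):h\in[0,\ell]^\kappa,\ k\in[0,\ell]\}$ with $\delta^0\ge0$. We write $\bE$ when $\delta$ is uniformly distributed in a box, independently of everything else.

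\begin{lemma}\label{pin}
Fix a weighted graph with $n$ vertices, and average over the clocks and over a box of side $\ell$. The expected number of ordered $d$-tuples of distinct vertices that are not free is at most $3\kappa d^2n^{d-1}/\ell$. Consequently $\bE_N\beta\le c/\ell$ for all $N\ge N_0$.
\end{lemma}

\pf Start from any $R,C$, and delete the columns of a sequence of independent uniform vertices. A column that is already absent is ignored. Let $X_r,Y_r$ be the sets $X,Y$ after $r$ steps. Let $u_1,\dots,u_d$ be further independent uniform vertices, and consider the event that they are distinct and not free after step $r$.

If the condition on the right kernel fails, some $u_a\in X_r$ leaves $X$ when the other $d-1$ columns are deleted. This has probability at most $d\,\E(|X_r|-|X_{r+d-1}|)/n$. By (\ref{link}), the condition on $g$ fails with probability at most $d^2\,\E(|Y_{r+1}|-|Y_r|)/n$. The sum of these two bounds over all $r\ge0$ is at most $2d^2$.

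Replacing $h$ by $h+t\mathbf 1$ amounts to a Poisson number of such steps, with mean $nt$. Each Poisson probability has integral $1/n$ over $t\in[0,\infty)$. So the two failure probabilities have total integral at most $2d^2/n$ along every half-line of direction $\mathbf 1$. The cube of values of $h$ is swept by such half-lines starting from its $\kappa$ lower faces. The average over the cube is therefore at most $2\kappa d^2/(n\ell)$. The same argument in the variable $k$ bounds the failure probability for the left kernel by $d^2/(n\ell)$. This proves the first claim.

By the Mecke formula \cite{LaP}, with $n=\sum_i n_i$,
$$
\bE_N\beta\le N\sum_{d\ge1}(1+d)\frac{(\bar p/N)^d}{d!}\,\frac{3\kappa d^2\,\E n^{d-1}}{\ell}\le\frac c\ell\,\E e^{2\bar pn/N}\le\frac{c'}\ell .
$$
\qd

Now consider a fixed finite number of \emph{copies} of the configuration, built on the same graph and the same clocks. Each copy has either the given or generic weights. Each has its own parameter $\delta$, uniform in a box. For the rest of this subsection $N\to\infty$, the boxes stay in a bounded set, and their sides satisfy $N\ell\to\infty$. The symbol $o(1)$ refers to convergence in probability. The normalized quantities below have bounded moments, so the convergence also holds in $L^1$.

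The \emph{joint state} of a vertex lists its states in all copies. For a joint state $\omega$, let $\rho(\omega)=[\psi]$, where $\psi_v$ indicates that $v$ has joint state $\omega$. The \emph{star} of $v$ consists of its type, its membership in $R$ and $C$ in each copy, and the numbers of its neighbours with each joint state in $G-v$.

Let $\Pi$ be the following law of a star, which depends on $\rho$ and on the parameters $\delta$. The type is $i$ with probability $\alpha_i$. The memberships are decided by two new clocks. The numbers of neighbours are independent Poisson variables with means $(W\rho(\omega))_i$.

\begin{lemma}\label{star}
If $\psi$ is a function of stars with $|\psi|\le c(1+\deg)$, then
$$
\frac1N\sum_v\psi(\text{star of }v)=\Pi\psi+o(1).
$$
\end{lemma}

\pf By truncation of the degree we may assume that $\psi$ is bounded. Let $\Sigma$ denote the left-hand side. Add two new random vertices $v,v'$ to $G$. With probability tending to one they are not adjacent and their neighbourhoods are disjoint. By Lemma \ref{pin}, the union of these neighbourhoods is free in every copy with probability $1-O(1/(N\ell))$.

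On this event Lemma \ref{add}(ii) shows that the neighbours of $v$ have the same states in $G+v'$ as in $G$, and likewise with $v,v'$ exchanged. The Mecke formula and Poisson approximation then give $\bE\Sigma^2=\bE(\Pi\psi)^2+o(1)$.

In the same way, a uniform vertex of $G$ and the neighbours of $v$ together form a free set with probability tending to one. So $\rho(G+v)=\rho(G)+o(1)$, and the Mecke formula gives $\bE[\Sigma\,\Pi\psi]=\bE(\Pi\psi)^2+o(1)$. Hence $\bE(\Sigma-\Pi\psi)^2\to0$. \qd

All but $o(N)$ vertices are good. So Lemmas \ref{add}(i) and \ref{star} give, for arbitrary weights,
\begin{equation}\label{cav}
\hat x+\hat q=e^{-h-W\hat y}+o(1),\qquad \hat y+\hat q=e^{-k-W\hat x}+o(1).
\end{equation}

\begin{lemma}\label{gen}
For generic weights, $\hat q=o(1)$ and $I/N=B(\hat x,\hat y)+o(1)$. For two generic copies, the second marked by primes,
\begin{multline}\label{quad}
\frac1N\Big(\sum_v\Delta_vI\,\Delta_vI'-\sum_e\Delta_eI\,\Delta_eI'\Big)
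=\ip{1}{[\xi\xi']+[\xi\eta']+[\eta\xi']+[\eta\eta']}\\
-\ip{[\xi\xi']}{W[\eta\eta']}-\ip{[\xi\eta']}{W[\eta\xi']}+o(1).
\end{multline}
\end{lemma}

\pf By (\ref{link}), every maximum independent set of $H$ contains the row or the column of each $u\in S$. Suppose that $u,w\in S$ are adjacent. Then column $u$ is adjacent in $H$ to row $w$, and row $u$ to column $w$. So such a set contains both columns and neither row, or both rows and neither column. This alternative propagates through each component of the induced graph $G[S]$. By (\ref{link}) again, $g_{uw}\neq0$ for all $u,w$ in one component. Lemma \ref{pin} with $d=2$ now shows that the largest component of $G[S]$ has $o(N)$ vertices.

Fix $\varepsilon>0$. The expected number of sets of $r\le N$ vertices that span more than $(1+\varepsilon)r$ edges is at most $(c_\varepsilon(r/N)^\varepsilon)^r$. Hence, for some $\varepsilon'>0$, with probability tending to one there is no such set with $r\le\varepsilon'N$. We apply this to the components of $G[S]$ and write $\deg_S$ for the degree in $G[S]$. This gives
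$$
\sum_{v\in S:\ \deg_Sv\ge1}(\deg_Sv-2)\le o(N).
$$
By Lemma \ref{add}(iv) and genericity, a good vertex of $S$ has $\deg_Sv=s\,\ind{s\ge2}$. Only bad vertices give negative terms, so only $o(N)$ vertices have $\deg_Sv\ge3$. Among them are all good $v\in R\cap C$ with $\deg v=s=3$. By Lemma \ref{star}, the number of those is
$$
\frac N6\sum_i\alpha_ie^{-h_i-k_i-(W1)_i}(W\hat q)_i^3+o(N).
$$
Hence $W\hat q=o(1)$. By Lemma \ref{star}, $s=0$ at all but $o(N)$ vertices, and so $\hat q=o(1)$.

At a good vertex with $s=0$ we have $\xi_v=\ind{v\in C,\ l=0}$, $\eta_v=\ind{v\in R,\ j=0}$ and $\Delta_vI=\xi_v+\eta_v$. For an edge $e=uv$ at such a vertex,
$$
\Delta_eI=-(\xi_u\eta_v+\eta_u\xi_v).
$$
In this formula the state of $u$ is taken in $G-v$, and the state of $v$ is computed from its star with $u$ removed. The $o(N)$ exceptional vertices carry $o(N)$ edges.

By Lemma \ref{star}, the joint state computed from a star of law $\Pi$ and type $i$ has law $\rho_i+o(1)$. By the Mecke formula, a Poisson star with a distinguished neighbour removed has the original law. So in sums over edges the two ends may be treated as independent, with joint states distributed according to $\rho$. This gives (\ref{quad}), and also $\cE I/N=B(\hat x,\hat y)+o(1)$. Finally, $I=\cE I+o(N)$ by Lemmas \ref{euler} and \ref{pin}. \qd

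If the parameters of two generic copies tend to zero, Lemma \ref{star} also gives
\begin{equation}\label{two}
[\xi\xi']=e^{-W(\hat y+\hat y'-[\eta\eta'])}+o(1),\qquad
[\eta\eta']=e^{-W(\hat x+\hat x'-[\xi\xi'])}+o(1).
\end{equation}
The same equations hold with $(\xi',\hat x')$ and $(\eta',\hat y')$ exchanged.

\subsection{The mean}

\begin{lemma}\label{mean}
For arbitrary weights, all $\delta$ and all $N\ge N_0$,
\begin{equation}\label{L2}
\E_N\big(F(\delta)-N\Phi_*(\delta)\big)^2\le cN .
\end{equation}
For a box of side $\ell$ with $N_0\le\ell^{-2}\le N$,
\begin{equation}\label{box}
\big|\bE_N\big(F(\delta)-N\Phi_*(\delta)\big)\big|\le\frac c\ell\big(1+\log(N\ell^2)\big).
\end{equation}
\end{lemma}

\pf We first show that $\E_NI(\delta)/N\to\Phi_*(\delta)$ for fixed $\delta$. By the Lipschitz property, we may average over the box of side $N^{-1/2}$ with corner $\delta$. By (\ref{cav}) and Lemma \ref{gen}, $(\hat x,\hat y)$ approaches the set of solutions of (\ref{KS}), and $I/N=B(\hat x,\hat y)+o(1)$. So the upper limit is at most $\Phi_*(\delta)$.

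For the lower bound, let $(x,y)$ be any solution of (\ref{KS}). For $t\in[0,1]$ use the edge probabilities $tp_{ij}/N$, and move the corner of the box to $\delta+(1-t)(Wy,Wx)$. The derivative of $\bE I/N$ in $t$ is bounded. The edges contribute $(tN)^{-1}\bE\sum_e\Delta_eI$ to it. For fixed $t>0$, the proof of Lemma \ref{gen} and (\ref{der}) show that the derivative equals
$$
\bE\big[-\ip{\hat x}{W\hat y}+\ip{Wy}{\hat x}+\ip{Wx}{\hat y}\big]+o(1)
=\ip{x}{Wy}-\bE\ip{\hat x-x}{W(\hat y-y)}+o(1).
$$
By (\ref{cav}), $\hat x=xe^{-tW(\hat y-y)}+o(1)$. Hence $\ip{\hat x-x}{W(\hat y-y)}\le o(1)$. At $t=0$ there are no edges, and $\bE I/N\to\ip{1}{x+y}$. Integration in $t$ shows that the lower limit is at least $B(x,y)$. This proves the convergence.

Now fix a box of side $\ell$. By (\ref{der}) and Lemmas \ref{euler} and \ref{pin},
\begin{equation}\label{ode}
\Big|N^2\partial_N\frac{\bE_NI}{N}\Big|\le\frac c\ell,\qquad N\partial_N\bE_N(F-I)\le\frac c\ell .
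\end{equation}
Integrating the first inequality from $N$ to infinity gives
\begin{equation}\label{Ibox}
|\bE_N(I-N\Phi_*(\delta))|\le c/\ell .
\end{equation}
The choice $\ell=N^{-1/2}$ and the Lipschitz property give $|\E_NI(\delta)-N\Phi_*(\delta)|\le c\sqrt N$ for all $\delta$.

Let $D(N)=\sup_\delta\E_N(F-I)\le2N$. Integrate the second inequality in (\ref{ode}) from $N/2$ to $N$, with $\ell=N^{-1/2}$. This gives $D(N)\le D(N/2)+c\sqrt N$ for $N\ge2N_0$, and hence $D(N)\le c\sqrt N$. Next integrate the same inequality from $\ell^{-2}$ to $N$:
$$
0\le\bE_N(F-I)\le D(\ell^{-2})+\frac c\ell\log(N\ell^2).
$$
Together with (\ref{Ibox}) this proves (\ref{box}).

For (\ref{L2}) it remains to see that the variance of $F$ is at most $cN$. Given the numbers $n_i$, this follows from (\ref{dv}) by the vertex exposure martingale. Again by (\ref{dv}), the conditional mean of $F$ is $2$-Lipschitz in each $n_i$, so its variance is also at most $cN$. \qd

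Suppose that the boxes tend to $0$ and $N\ell\to\infty$. Then (\ref{cav}), Lemma \ref{gen} and (\ref{L2}) show that, for generic weights,
\begin{equation}\label{nearM}
\operatorname{dist}\big((\hat x,\hat y),\cM\big)=o(1).
\end{equation}

\subsection{The Gaussian limit in separated phases}

From now on $\theta=(h,k)\in\Theta=[0,\infty)^\kappa\times[0,\infty)$, and $\theta/\sqrt N$ stands for $\delta=(h,k\mathbf 1)/\sqrt N$. We write $|\theta|$ for the maximum norm. Put
$$
L_m(\theta)=\ip{h}{x^m}+k\ip{1}{y^m},\qquad L=\min_{m\in\cM}L_m,\qquad
\Psi(\theta)=\min_{x\in[0,1]^\kappa}\big\{\ip hx+k\ip{1}{e^{-Wx}}\big\}.
$$
The maximizers defining $\Phi_*(\delta)$ approach $\cM$ as $\delta\to0$. Therefore, locally uniformly in $\theta$,
\begin{equation}\label{dan}
\sqrt N\big(\Phi_*(\theta/\sqrt N)-\Phi_*\big)\to-L(\theta).
\end{equation}

Since $y^m=e^{-Wx^m}$, we have $\Psi\le L$. The function minimized in $\Psi$ is convex, and $x^m$ is an interior point of the cube. So $L_m(\theta)=\Psi(\theta)$ exactly when $h=kWy^m$. Let $\theta^m$ be the point of this ray with $|\theta^m|=1$. Its coordinates are positive. The points $\theta^m$ are distinct, because $Wy^m=-\log x^m$ determines $m$. It follows that
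\begin{equation}\label{expose}
L_{m'}(\theta^m)>L_m(\theta^m)\quad(m'\ne m),\qquad
\Psi<L\ \text{ on }\{|\theta|=1\}\setminus\{\theta^m:m\in\cM\}.
\end{equation}
Fix small closed cubes $\cB_m$, with sides parallel to the axes and centres $\theta^m$, such that $\cB_m$ lies in the interior of the cone $\{\theta\in\Theta:L_m(\theta)=L(\theta)\}$. Define
$$
f_N(\theta)=\frac{F(\theta/\sqrt N)-N\Phi_*}{\sqrt N},\qquad
f^\circ_N(\theta)=\frac{I(\theta/\sqrt N)-N\Phi_*}{\sqrt N},\qquad
\chi_{N,i}=\frac{n_i-\alpha_iN}{\sqrt N}.
$$

\begin{lemma}\label{clt}
Let $\vartheta^m$ be independent uniform points of the cubes $\cB_m$. For real $\lambda_m,\mu_i$ put
$$
V=\sum_{m,m'}\lambda_m\lambda_{m'}Q_{mm'}+2\sum_{m,i}\lambda_m\mu_i\alpha_i(x^m_i+y^m_i)+\sum_i\mu_i^2\alpha_i .
$$
Then
$$
\lim_{T\to\infty}\limsup_{N\to\infty}\Big|\,\bE_N\exp\Big(\mathrm i\sum_m\lambda_m(f_N^\circ+L_m)(T\vartheta^m)+\mathrm i\sum_i\mu_i\chi_{N,i}\Big)-e^{-V/2}\Big|=0 .
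$$
\end{lemma}

\pf We keep the parameters $\delta^m=T\vartheta^m/\sqrt N$ fixed and vary the size of the ensemble, which will be $tN$ with $t\in[1,K]$. There is one generic copy for each $m$.

We first identify the phase of copy $m$, for fixed $t$. By (\ref{L2}) and (\ref{dan}), uniformly on $T\cB_m$,
$$
\Big|\frac{\E_{tN}I(\theta/\sqrt N)-tN\Phi_*}{t\sqrt N}+L_m(\theta)\Big|\le c+o(1).
$$
So each partial derivative of the function inside the modulus has average $O(1/T)+o(1)$ over $T\cB_m$. By (\ref{der}),
$$
\bE\hat x=x^m+O(1/T)+o(1),\qquad \bE\ip{1}{\hat y}=\ip{1}{y^m}+O(1/T)+o(1).
$$
Pair these relations with $\theta^m$, and use (\ref{nearM}) and the first part of (\ref{expose}). We find that $(\hat x,\hat y)=(x^m,y^m)+o(1)$ outside an event of probability $O(1/T)+o(1)$.

When this holds in all copies, (\ref{two}) and Lemma \ref{var}(ii) determine the overlaps. For copies $m$ and $m'$ we get $[\xi\xi']=x^m\wedge x^{m'}+o(1)$ and $[\eta\eta']=y^m\wedge y^{m'}+o(1)$. Since $(y^{m'},x^{m'})\in\cM$, we also get $[\xi\eta']=x^m\wedge y^{m'}+o(1)$ and $[\eta\xi']=y^m\wedge x^{m'}+o(1)$. This includes the case $m=m'$.

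Put
$$
\Xi=\sum_m\lambda_mI(\delta^m)+\sum_i\mu_in_i,\qquad
\mathcal Q=\sum_v(\Delta_v\Xi)^2-\sum_e(\Delta_e\Xi)^2 .
$$
Note that $\cE n_i=n_i$. By Lemmas \ref{euler}, \ref{pin} and \ref{gen},
\begin{equation}\label{ito}
\bE_{tN}|\cE\Xi-\Xi|\le\frac{c\sqrt N}{T},\qquad
\limsup_{N\to\infty}\bE_{tN}\Big|\frac{\mathcal Q}{tN}-V\Big|\le\frac cT .
\end{equation}
Let $\tau=\sum_m\lambda_m\Phi_*(\delta^m)+\sum_i\mu_i\alpha_i$, and put
$$
\Omega_t=\exp\big(\mathrm i(\Xi/t-N\tau)/\sqrt N\big),\qquad \varphi(t)=\bE_{tN}\Omega_t .
$$
The increments of $\Xi$ are bounded. So (\ref{der}) and Taylor's formula give
$$
t\varphi'(t)=\bE_{tN}\Big[\Omega_t\Big(\mathrm i\,\frac{\cE\Xi-\Xi}{t\sqrt N}+\frac{\mathcal Q}{2t^2N}\Big)\Big]+O(N^{-1/2}).
$$
By (\ref{ito}), the difference $\varphi'(t)-V\varphi(t)/(2t^2)$ has modulus at most $c/T+o(1)$ for each $t$. It is also bounded uniformly in $t\in[1,K]$ and $N$. Integration gives
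$$
\varphi(1)e^{V/2}=\varphi(K)e^{V/(2K)}+O(K/T)+o(1).
$$
By (\ref{L2}), $|\varphi(K)-1|\le\bE_{KN}|\Xi-KN\tau|/(K\sqrt N)\le c/\sqrt K$. By (\ref{dan}), $\varphi(1)$ differs by $o(1)$ from the expectation in the statement. We let $N$, then $T$, and then $K$ tend to infinity. \qd

\subsection{Removing the perturbation}

Each deletion changes $F$ by at most one. So $|f_N(\theta)-f_N(\theta')|\le2|\theta-\theta'|+o(1)$ uniformly on compact sets. The values $f_N(0)$ are tight by (\ref{L2}). The functions $\hat x,\hat y$ are monotone in each coordinate of $\theta$ and take values in $[0,1+o(1)]^\kappa$, so they are tight in $L^1_{\rm loc}$. The same holds for generic weights.

Hence every sequence $N\to\infty$ has a subsequence along which all these objects and $\chi_N$ converge jointly in law, with locally uniform convergence for $f_N$ and $f_N^\circ$. Denote the limits by $f,x,y$ for the given weights, by $f^\circ,x^\circ,y^\circ$ for generic weights, and by $\chi$. They have the following properties.
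\begin{itemize}
\item[(a)] The functions $f\ge f^\circ$ are $2$-Lipschitz. For every $\theta$ we have $\E|f(\theta)+L(\theta)|\le c$, and the same holds for $f^\circ$.
\item[(b)] Almost everywhere, $\partial_{h_i}f=-\alpha_ix_i$ and $\partial_kf=-\ip 1y$, and similarly for $f^\circ$. The function $f$ is convex in each coordinate separately.
\item[(c)] Almost everywhere, $y\le e^{-Wx}$ and $(x^\circ,y^\circ)\in\cM$.
\item[(d)] For large $T$, the expected averages of $f+L_m$ and of $f^\circ+L_m$ over $T\cB_m$ are $O(T^{-1}\log T)$.
\end{itemize}
Property (a) follows from (\ref{L2}) and (\ref{dan}), and (c) from (\ref{cav}) and (\ref{nearM}). Property (d) follows from (\ref{box}) and (\ref{dan}), since (\ref{L2}) gives uniform integrability.

For (b), let one coordinate of $\theta$ increase. Then $f_N$ plus the integral of $\alpha_i\hat x_i$, or of $\ip{1}{\hat y}$, is a martingale. Its jumps have size $N^{-1/2}$ and occur at expected rate $O(\sqrt N)$, so its increments tend to zero in $L^2$. This identifies the partial derivatives. Separate convexity holds because $\hat x_i$ decreases in $h_i$ and $\hat y$ decreases in $k$.

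The next lemma is deterministic. It uses only (b) and the inequality $y\le e^{-Wx}$, which is why no further control of cancellations in $\F$ is needed.

\begin{lemma}\label{maxp}
For every $T\ge1$ we have $f(0)\le\max_{|\theta|=T}\big(f(\theta)+\Psi(\theta)\big)$.
\end{lemma}

\pf Define $\Psi_\varepsilon$ like $\Psi$, with $\varepsilon\ip xx$ added under the minimum. The minimizer $x^\varepsilon=x^\varepsilon(\theta)$ is now unique. So $\Psi_\varepsilon$ is continuously differentiable in the interior of $\Theta$, with
$$
\partial_{h_i}\Psi_\varepsilon=\alpha_ix_i^\varepsilon,\qquad \partial_k\Psi_\varepsilon=\ip{1}{e^{-Wx^\varepsilon}}.
$$
Let $\psi=\Psi_\varepsilon+\varepsilon\sum_j\log\theta_j$. The function $f+\psi$ attains its maximum over $(0,T]^{\kappa+1}$ at some point $\theta^*$. Suppose that $|\theta^*|<T$.

The function $w(z)=f(\theta^*+z)-f(\theta^*)+\nabla\psi(\theta^*)\cdot z$ is separately convex, vanishes at $0$, and satisfies $w(z)\le o(|z|)$. By separate convexity, its average over the $2^{\kappa+1}$ sign changes of $z$ is nonnegative. Hence $|w(z)|=o(|z|)$. Convexity on coordinate lines then shows that the partial derivatives of $w$, where they exist, tend to zero as $z\to0$.

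So $\nabla f(\theta)\to-\nabla\psi(\theta^*)$ as $\theta\to\theta^*$ outside a null set. By (b), $x(\theta)$ tends to a vector $x^*\ge x^\varepsilon(\theta^*)$. Also $\ip{1}{y(\theta)}$ tends to a number strictly larger than
$$
\ip{1}{e^{-Wx^\varepsilon(\theta^*)}}\ge\ip{1}{e^{-Wx^*}}.
$$
This contradicts $y\le e^{-Wx}$.

Therefore $|\theta^*|=T$. For every $\theta\in(0,T]^{\kappa+1}$ we obtain
$$
f(\theta)+\psi(\theta)\le\max_{|\theta'|=T}(f+\Psi)(\theta')+\varepsilon\big(1+(\kappa+1)\log T\big).
$$
We let $\varepsilon\to0$ and then $\theta\to0$. \qd

\begin{lemma}\label{ident}
Let $\zeta_m=\inf_\Theta(f^\circ+L_m)$. Then $(\zeta,\chi)$ is a centered Gaussian vector, and $\sum_m\lambda_m\zeta_m+\sum_i\mu_i\chi_i$ has variance $V$. Almost surely,
$$
f(0)=f^\circ(0)=\max_m\zeta_m .
$$
\end{lemma}

\pf By (b) and (c), $f^\circ+L_m$ is nonincreasing in every direction of the cone $\{L_m=L\}$. For $\vartheta\in\cB_m$ and any $\theta\in\Theta$, the vector $T\vartheta-\theta$ lies in this cone when $T$ is large. Hence $(f^\circ+L_m)(T\vartheta)$ decreases to $\zeta_m$ as $T\to\infty$. By (a) and monotone convergence, $\zeta_m$ is integrable. Lemma \ref{clt} now gives the law of $(\zeta,\chi)$. In particular, $\E\zeta_m=0$.

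Clearly $f(0)\ge f^\circ(0)\ge\max_m\zeta_m$. For the reverse inequality we estimate the right-hand side in Lemma \ref{maxp}. Let $\cB_m'$ be the cube with centre $\theta^m$ and half the side of $\cB_m$.

The function $f+L_m-\zeta_m$ is nonnegative and separately convex. Its value at a point is at most its average over any cube centred there. So its maximum on $T\cB'_m$ is at most $2^{\kappa+1}$ times its average over $T\cB_m$. By (d) and $\E\zeta_m=0$, this average tends to zero in $L^1$. Since $\Psi\le L_m$,
$$
\max_{T\cB'_m}(f+\Psi)\le\zeta_m+o(1)\qquad\text{in probability as }T\to\infty .
$$

On the part of $\{|\theta|=T\}$ outside the cubes $T\cB_m'$ we have $\Psi\le L-c_0T$ with $c_0>0$, by (\ref{expose}) and homogeneity. Property (a), applied on finite nets, shows that $\max_{|\theta|=T}(f+L)=o(T)$ in probability. So the supremum of $f+\Psi$ on this part tends to $-\infty$ in probability. Lemma \ref{maxp} gives $f(0)\le\max_m\zeta_m$. \qd

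\subsection{Fixed component sizes and the examples}\label{end}

The law found in Lemma \ref{ident} does not depend on the subsequence. So in the Poisson ensemble, $(f_N(0),\chi_N)$ converges in law to $(\max_m\zeta_m,\chi)$. Put
$$
Z_m=\zeta_m-\sum_i\chi_i(x^m_i+y^m_i).
$$
By the formula for $V$, the vector $Z$ is independent of $\chi$ and has covariance (\ref{cov}).

Fix $\varepsilon>0$ and condition on the event $|\chi_N-b|\le\varepsilon$, whose probability has a positive limit. Under this conditioning, the Poisson graph can be coupled with $G_N$ so that they differ by at most $(\kappa\varepsilon+o(1))\sqrt N$ vertices. By (\ref{dv}), the two values of $F$ differ by at most twice this number. For $G_N$ without deletions, $F=N+\dim\ker A^{(N)}$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (\ref{limit}) in distribution.

By (\ref{dv}) and the Azuma--Hoeffding inequality, the left-hand side of (\ref{limit}) has uniformly sub-Gaussian tails around its mean. Convergence in distribution then forces the means to be bounded, and all moments converge. Theorem \ref{main} is proved. \qd

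Now apply Theorem \ref{main} to the given weights and to generic weights. The limiting means agree and $F\ge I$, so $\E|F-I|=o(\sqrt N)$. Take in particular $\F=\mathbb R$ and $(a_{uv},a_{vu})=(a,-a)$, where $a$ is a standard Gaussian variable. By the theorem of Tutte and Lov\'asz \cite{LP}, a skew-symmetric matrix with algebraically independent entries on the edges of a graph has rank twice the matching number. So this matrix has rank $2\nu(G_N)$ almost surely. Both claims of Theorem \ref{match} follow. \qd

It remains to check the examples. For $p\le e$ the scalar system $x=e^{-py}$, $y=e^{-px}$ has one solution, and $x_-=x_+$. For $p>e$ it has three solutions \cite{KS}: $(x_-,x_+)$ and $(x_+,x_-)$ with $x_-<x_+$, and a symmetric one $(x_0,x_0)$ with $px_0>1$. The second order condition at a maximizer is $p^2xy\le1$. So for $\kappa=1$ we always have $\cM=\{(x_-,x_+),(x_+,x_-)\}$. Then $\Phi_*-1=\mu_p$, and every entry of (\ref{cov}) equals $v_p$. This is Example 1.

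For Example 2 take $N=2n$, $\alpha_1=\alpha_2=1/2$, $p_{12}=2p$, $p_{11}=p_{22}=0$, and symmetric weights. Then $\dim\ker A^{(N)}=2\dim\ker B^{(n)}$. A phase is obtained by choosing each of $(x_1,y_2)$ and $(y_1,x_2)$ from $\{(x_-,x_+),(x_+,x_-)\}$. By (\ref{cov}), the corresponding variables are $(U_a+U_{a'})/\sqrt2$ with $a,a'\in\{1,2\}$, where $(U_1,U_2)$ is centered Gaussian and
$$
\E U_1^2=\E U_2^2=x_-+x_+-x_-^2-x_+^2-px_-x_+,\qquad \E U_1U_2=2x_--2x_-x_+-px_-^2 .
$$
So the limit in Example 2 is
$$
\max(U_1,U_2)=\tfrac12(U_1+U_2)+\tfrac12|U_1-U_2|.
$$
The half-sum and the half-difference are independent, with variances $v_p/2$ and $w_p/2$.

Finally let $p>e$ and $t=px_-$, so that $x_+=e^{-t}$. From $p^2x_-x_+\le1$ we get $t<1$ and $x_-\ge t^2e^{-t}$. Hence
$$
1-px_--x_++x_-\ge(1-t)\big(1-(1+t)e^{-t}\big)>0 .
$$
Thus $w_p>0$. The limit then has a nonzero third cumulant and is not Gaussian.

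\end{document}
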